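# Gap-Free $\mathcal H$-Consistency Bounds: A Dichotomy for Hypothesis Sets of Finite VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The explicit $\mathcal H$-consistency bounds of Awasthi, Mao, Mohri and Zhong contain minimizability gaps, although their definition of such a bound does not. We ask whether a well-chosen hypothesis set can make the gaps unnecessary. We answer this question for hypothesis sets that have an affine output layer, infinitely many classifiers and finite VC dimension.

Such a set with a vanishing gap-free bound exists if and only if the conditional Bayes risk of the surrogate is proportional to that of the zero-one loss. For every other surrogate in a broad family, convex or not, there is a constant $c>0$, *independent of the hypothesis set*, such that on some distribution no hypothesis has both estimation errors below $c$. This holds under Massart's noise condition and with a Bayes classifier in the set.

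We then give two sharp results. For the logistic and exponential losses, the best approximation factor that any such set can guarantee is exactly $2$. For the sigmoid loss and ReLU networks of any fixed architecture, the optimal gap-free bound is $f(t)=(1+2t)/3$, and no normalized convex loss admits a better one.

## 1. Introduction

A classifier is usually trained by minimizing a surrogate loss over a hypothesis set $\mathcal H$, and then judged by its zero-one error. One would like a nearly best-in-class surrogate error to imply a nearly best-in-class zero-one error. Can this be arranged by choosing $\mathcal H$ well?

Awasthi et al. (2022, Definition 2) formalize the guarantee as
$$\mathcal R_{0\text{-}1}(h)-\mathcal R^*_{0\text{-}1,\mathcal H}\le f\big(\mathcal R_\Phi(h)-\mathcal R^*_{\Phi,\mathcal H}\big).\tag{1}$$
The bounds they prove for linear functions and neural networks contain two further terms, the *minimizability gaps*. Their tightness theorem uses one-point distributions, for which both gaps vanish, so it does not tell us whether these terms are needed.

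For linear predictors, convex losses are known to be inconsistent (Long and Servedio, 2010; Ben-David et al., 2012). However, Mansour et al. (2023) show that the counterexample of Long and Servedio disappears when the model is changed. Nguyen et al. (2009) and Kitagawa et al. (2021) show that a loss that is not of hinge type fails for *some* restriction on the classifiers. These results leave open whether a suitable architecture could make the logistic loss satisfy (1).

We show that it cannot (Section 4). The deciding property can be read from the estimation error transformations in Table 1 of Awasthi et al. With unbounded parameters, three of the six are linear and three are strictly convex. Each loss in the first group satisfies (1) with $f(t)=t$ for some VC hypothesis set. Each loss in the second group fails for *every* VC hypothesis set, by an amount that does not shrink as the set grows.

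We next consider multiplicative guarantees, and prove that the best factor for the logistic and exponential losses is $2$ (Section 5). Finally, we show that for neural networks the hinge and sigmoid losses fail too, and we determine the optimal $f$ for the sigmoid loss (Section 6). Table 1 summarizes the results. Related work is discussed further in Appendix A.

**Table 1.** Functions $f$ for which (1) holds for all distributions, for $0<t\le1$.

| Surrogate | VC hypothesis sets | ReLU networks of any fixed architecture |
|---|---|---|
| Logistic | always $f\ge c_\Phi>0$ | $f(t)\ge(1+2t)/3$ |
| Exponential | always $f\ge 1/28$ | $f(t)\ge(1+2t)/3$ |
| Quadratic | always $f\ge c_\Phi>0$ | $f(t)\ge(1+2t)/3$ |
| Hinge | $f(t)=t$ for some | $f(t)\ge(1+2t)/3$ |
| Sigmoid | $f(t)=t$ for some | $f(t)=(1+2t)/3$ is optimal |
| $\rho$-Margin | $f(t)=t$ for all | $f(t)=t$ |

## 2. Preliminaries

The input space $\mathcal X$ is a measurable space with measurable singletons. Labels are $\pm1$, hypotheses are measurable real functions, and $\operatorname{sign}(0)=+1$. For a distribution $\mathcal D$, let
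$$\mathcal R_{0\text{-}1}(h)=\mathcal D(\operatorname{sign}h(x)\ne y),\qquad \mathcal R_\Phi(h)=\mathbb E[\Phi(yh(x))].$$
For either loss $\ell$, we write $\mathcal R^*_{\ell,\mathcal H}=\inf_{h\in\mathcal H}\mathcal R_\ell(h)$. The *estimation error* is $\mathcal E_\ell(h)=\mathcal R_\ell(h)-\mathcal R^*_{\ell,\mathcal H}$. A sequence $(h_n)$ in $\mathcal H$ is *minimizing* if $\mathcal E_\Phi(h_n)\to0$. The loss is *$\mathcal H$-consistent* for $\mathcal D$ if $\mathcal E_{0\text{-}1}(h_n)\to0$ for every minimizing sequence.

The conditional risk and the conditional Bayes risk are
$$\mathcal C(\eta,\alpha)=\eta\Phi(\alpha)+(1-\eta)\Phi(-\alpha),\qquad \mathcal C^*(\eta)=\inf_{\alpha\in\mathbb R}\mathcal C(\eta,\alpha).$$
Throughout, a *surrogate* is a function $\Phi:\mathbb R\to\mathbb R_+$ with the following properties:

- It is continuous and non-increasing, and $\Phi(+\infty)=0$.
- It is strictly decreasing on $\{\alpha\ge0:\Phi(\alpha)>0\}$.
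- It is calibrated (Bartlett et al., 2006): $\inf_{\alpha\ge0}\mathcal C(\eta,\alpha)>\mathcal C^*(\eta)$ for $\eta<1/2$.

Then $\Phi(0)>0$, and $\mathcal C^*$ is concave and symmetric about $1/2$, with $\mathcal C^*(0)=0<\mathcal C^*(1/2)$. We extend $\Phi$ to $[-\infty,+\infty]$ by continuity and set $0\cdot\infty=0$.

The losses of Table 1 are surrogates. In order, they are $\log_2(1+e^{-\alpha})$, $e^{-\alpha}$, $(1-\alpha)_+^2$, $(1-\alpha)_+$, $1-\tanh(k\alpha)$ and $\min\{1,(1-\alpha/\rho)_+\}$.

## 3. Gap-free bound definitions

**Definition 1 (Gap-free bound).** A non-decreasing function $f$ is a *gap-free bound* for $(\Phi,\mathcal H)$ if (1) holds for all $h\in\mathcal H$ and all distributions. It is *vanishing* if $f(t)\to0$ as $t\downarrow0$.

**Definition 2 (VC hypothesis set).** A non-empty set $\mathcal H$ is *affinely closed* if $ah+b\in\mathcal H$ for all $h\in\mathcal H$ and $a,b\in\mathbb R$. It is a *VC hypothesis set* if, in addition, the family
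$$\mathcal A_{\mathcal H}=\{\{h\ge0\}:h\in\mathcal H\}$$
is infinite and has finite VC dimension.

Examples are affine functions, real-valued decision trees of bounded size, and ReLU networks of a fixed architecture with an unconstrained affine output layer. We assume no convexity or parametrization.

Each requirement excludes a known case. For $\pm1$-valued hypotheses, a margin loss is an affine function of the zero-one loss. For all measurable functions, or all functions that are constant on the cells of a fixed finite partition, the classical excess error bounds apply.

At the other extreme, norm bounds give an easy negative answer. Take a convex surrogate and affine functions with bounded coefficients. Choose two nearby points on opposite sides of the boundary of some $h$, give them equal mass, and label both against $h$. Then $\mathcal E_{0\text{-}1}(h)=1$, while $\mathcal E_\Phi(h)\to0$ as the points merge.

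**Definition 3 (Zero-one type).** A surrogate is of *zero-one type* if $\mathcal C^*(\eta)=2\mathcal C^*(1/2)\min\{\eta,1-\eta\}$ for all $\eta$.

The hinge, sigmoid and $\rho$-margin losses are of zero-one type, and the other three are not. For convex $\Phi$ and unbounded scores, the estimation error transformation is $\mathcal T_\Phi(t)=\Phi(0)-\mathcal C^*(\frac{1+t}2)$. In that case, Definition 3 says that $\mathcal T_\Phi$ is linear.

## 4. General theorems

If $\Phi$ is not of zero-one type, concavity provides some $\eta\in(0,1/2)$ such that
$$\mathcal C^*\text{ is differentiable at }\eta\text{ and is not linear on }[0,\eta].\tag{2}$$
For the logistic, exponential and quadratic losses, every $\eta\in(0,1/2)$ satisfies (2).

**Theorem 1 (Uniform incompatibility).** *Let $\Phi$ and $\eta$ satisfy (2). There is a constant $c=c(\Phi,\eta)>0$ such that every VC hypothesis set $\mathcal H$ admits a finitely supported distribution with the following properties:*

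1. *All conditional probabilities $\mathcal D(y=1\mid x)$ lie in $\{0,\eta,1-\eta,1\}$.*
2. *$\mathcal H$ contains a Bayes classifier.*
3. *Every $h\in\mathcal H$ satisfies $\max\{\mathcal E_\Phi(h),\mathcal E_{0\text{-}1}(h)\}\ge c$.*

The proof is in Appendix C. Property 1 gives Massart's condition with $\beta=1/2-\eta$. Property 2 makes the zero-one minimizability gap vanish. Property 3 concerns all hypotheses, so the failure cannot be avoided by choosing carefully among near-minimizers. The distribution depends on $\mathcal H$, but $c$ does not.

The uniformity comes from a configuration that occurs in every VC hypothesis set. A *trace* on a finite set $F$ is a set $A\cap F$ with $A\in\mathcal A_{\mathcal H}$.

**Lemma 1 (Competing regions).** *Let $\mathcal H$ be a VC hypothesis set and let $\delta\in(0,1)$. There are disjoint finite sets $P,Q,Z$, carrying probability measures $\mu_P,\mu_Q,\mu_Z$, such that $P$ and $Q$ are both traces on $P\cup Q\cup Z$ and*
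$$\mu_P(A)+\mu_Q(A)\le1+\delta+2\mu_Z(A)\qquad\text{for all }A\in\mathcal A_{\mathcal H}.\tag{3}$$

The proof is in Appendix B. In words, a level set can cover $P$ or $Q$ while avoiding $Z$, but it cannot cover both. We make $P$ positive, $Z$ negative, and $Q$ negative but noisy. The zero-one loss then wants $P$ raised above $Z$. The surrogate prefers to raise $Q$, in order to fit its noise level.

For the exponential loss, the lemma also gives an explicit constant (Appendix C).

**Proposition 1.** *For the exponential loss and any VC hypothesis set, every gap-free bound satisfies $f(t)\ge1/28$ for all $t>0$.*

The converse of Theorem 1 is the quantizer argument of Nguyen et al. (2009). We include its short proof in Appendix C.

**Proposition 2.** *Let $\Phi$ be of zero-one type, let $\mathcal A$ be a non-empty family of measurable sets, and let $\mathcal H=\{a1_A+b:A\in\mathcal A,\ a,b\in\mathbb R\}$. Then $f(t)=t/\mathcal C^*(1/2)$ is a gap-free bound.*

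Taking $\mathcal A$ to be the halfspaces gives a VC hypothesis set, and hence the following classification.

**Corollary 1 (Dichotomy).** *For a surrogate $\Phi$, the following are equivalent:*

1. *$\Phi$ is of zero-one type.*
2. *Some VC hypothesis set admits a vanishing gap-free bound.*
3. *For some VC hypothesis set $\mathcal H$, the loss is $\mathcal H$-consistent for all finitely supported distributions.*

## 5. Guarantees for the logistic and exponential losses

Since the best-in-class error cannot be reached, we ask for the best multiple of it. Two points are *separated* by $\mathcal H$ if some hypothesis takes different values on them.

**Theorem 2 (Lower bound on the factor).** *Let $\Phi$ be the logistic or exponential loss, and let $\mathcal H$ be affinely closed. Suppose that some finite set of pairwise separated points is not shattered by $\mathcal A_{\mathcal H}$. For every $\delta\in(0,1)$ and $\eta\in(0,1/2)$, there is a finitely supported distribution, with conditional probabilities in $\{0,\eta,1\}$ and a Bayes classifier in $\mathcal H$, for which every minimizing sequence satisfies*
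$$\liminf_n\mathcal R_{0\text{-}1}(h_n)\ge(2-\delta)\,\mathcal R^*_{0\text{-}1,\mathcal H}>0.$$

The assumption holds for every VC hypothesis set, and also for many sets of infinite VC dimension. One missing labeling is enough, and the distribution has only one noisy point.

To match this bound, let $\mathcal H_1$ consist of the functions $h:\mathbb N\to\mathbb R$ for which there is a level $b$ with $|\{h>b\}|\le1$ and $|\{h<b\}|\le1$. Its classifiers are the sets with at most one point and their complements. It is therefore a VC hypothesis set.

**Theorem 3 (Tightness).** *For the logistic or exponential loss and every distribution on $\mathbb N\times\{\pm1\}$, every minimizing sequence in $\mathcal H_1$ satisfies*
$$\limsup_n\mathcal R_{0\text{-}1}(h_n)\le2\,\mathcal R^*_{0\text{-}1,\mathcal H_1}.$$

The proofs are in Appendices D and E. Together they show that the best factor over all VC hypothesis sets is exactly $2$, and remains so at any positive level of Massart noise.

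## 6. Guarantees for neural networks

Proposition 2 uses two-valued hypotheses. For networks, the hinge and sigmoid losses meet a second obstruction.

**Definition 4 (Bounded oscillation).** A set $\mathcal H$ has *bounded oscillation* if there is an injective map $\pi:[0,1]\to\mathcal X$ such that the functions $h\circ\pi$, $h\in\mathcal H$, are continuous, are not all constant, and have a uniformly bounded number of sign changes.

Along a segment, ReLU networks of a fixed architecture are piecewise linear with a bounded number of pieces. On a convex domain, they therefore have bounded oscillation unless they are all constant.

**Theorem 4 (Optimal gap-free bound).** *Let $\mathcal H$ be affinely closed with bounded oscillation. Let $\Phi$ be a surrogate with $\Phi(0)=1$ and $\Phi(\alpha)+\Phi(-\alpha)\ge2$ for all $\alpha$. Then every gap-free bound satisfies*
$$f(t)\ge\frac{1+2t}{3},\qquad 0<t\le1.$$
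*Conversely, $f(t)=(1+2t)/3$ is a gap-free bound for the sigmoid loss on every affinely closed set. It is also a gap-free bound for the hinge loss on the set of functions $x\mapsto a\tanh(w\cdot x+b)+b'$.*

The proof is in Appendix F. The lower bound applies to every convex surrogate with $\Phi(0)=1$ and uses only deterministic labels. It is a non-adversarial counterpart of the bound $f\ge1/2$ that Awasthi et al. (2022, Theorem 7) prove for supremum-based convex and sigmoid losses.

The last row of Table 1 follows from a standard scaling argument. As $n\to\infty$, the $\rho$-margin loss of $n^2h+n$ tends pointwise to the zero-one loss of $h$. The $\rho$-margin loss also dominates the zero-one loss. Thus the two best-in-class errors agree on every affinely closed set, and $f(t)=t$ is a gap-free bound.

## 7. Conclusion

For surrogates that are not of zero-one type, no choice of VC hypothesis set removes the need for minimizability gaps, and enlarging the set does not drive the worst-case loss to zero. Among the six losses considered, only the $\rho$-margin loss has a vanishing gap-free bound on ReLU networks. We have not determined the best constant in Theorem 1, nor the best approximation factor for the quadratic loss.

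## A. Related Work

The closest results are those of Nguyen et al. (2009) and Kitagawa et al. (2021). The former characterize the losses that rank quantizers as the zero-one loss does, and Definition 3 is their condition. The latter show that only hinge-type losses remain consistent under arbitrary constraints on the prediction set. In both works, the converse chooses the restriction in order to defeat the loss. In Theorem 1, the hypothesis set is chosen first and arbitrarily, and the size of the failure is uniform over that choice.

Long and Servedio (2010), Ben-David et al. (2012), Diakonikolas et al. (2019) and Cheng and Duchi (2025) give counterexamples for convex losses with linear predictors. These include examples with Massart noise and with a Bayes classifier in the set. Finocchiaro et al. (2025) give a cost-sensitive example for linear models. For linear predictors, such examples can give much larger errors than our universal constant. Theorem 3 shows that their unbounded approximation factors do not extend to all hypothesis sets.

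Mao et al. (2024) give conditions under which minimizability gaps are small. Mohri and Zhong (2026) prove vacuous bounds for equicontinuous sets in preference learning. The inequality $\Phi(\alpha)+\Phi(-\alpha)\ge2\Phi(0)$ in Theorem 4 is also the one that characterizes adversarial inconsistency over all measurable functions (Frank and Niles-Weed, 2023).

Two of our tools are standard. Passing to an indiscernible sequence, on which a VC class has bounded alternation, comes from model theory (Simon, 2015). Writing a loss as an integral over thresholds is in the spirit of Schervish (1989).

## B. Proof of Lemma 1

Traces on a finite set are closed under complement, since $\{h<0\}$ agrees there with $\{-h-\epsilon\ge0\}$ for small $\epsilon>0$. As $\mathcal A_{\mathcal H}$ is infinite, there is an infinite sequence of pairwise separated points.

Color each increasing $n$-tuple of this sequence by the set of binary words that $\mathcal A_{\mathcal H}$ realizes on it. Ramsey's theorem gives infinite subsequences $I_1\supseteq I_2\supseteq\cdots$ such that all increasing $n$-tuples in $I_n$ have the same color $L_n$. The language $L=\bigcup_nL_n$ has the following properties.

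- It is closed under deleting letters and under complement.
- Any word in $L$ can be extended within $L$ by inserting letters, of some values, at any prescribed positions. Indeed, realize the word on a subtuple of a longer tuple in $I_n$.
- It contains $01$ and all constant words.
- Its alternating words have bounded length. An alternating word of length $2n$ contains every word of length $n$, so its presence forces VC dimension at least $n$.

Let $K\ge0$ be the largest integer such that, for every $N$, the words made of $K+1$ alternating runs of length $N$ belong to $L$. Fix $M$ such that the words made of $K+2$ alternating runs of length $M$ do not belong to $L$.

**Case $K\ge1$.** Take $N\ge2M/\delta$ and $n=(2K+1)N$. Split $n$ points of $I_n$ into consecutive blocks $B_{-K},\dots,B_K$ of size $N$. Let $Z$ be the union of the blocks of even index, $P$ that of negative odd index, and $Q$ that of positive odd index. The indicator words of $P$ and of $Q$ each have $K+1$ runs. Hence both sets are traces.

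Each of the $2K$ pairs of adjacent blocks has one even and one odd block. Let $\mu_Z$ be the average, over all pairs, of the uniform measure on the even block. Let $\mu_P$ be the average, over the $K$ left pairs, of the uniform measure on the odd block. Define $\mu_Q$ likewise from the $K$ right pairs.

For $A\in\mathcal A_{\mathcal H}$, put $a_i=|A\cap B_i|/N$, and let $m(s)$ be the number of changes in the sequence $(1_{a_i>s})_i$. Then
$$K\big(\mu_P(A)+\mu_Q(A)-2\mu_Z(A)\big)\le\sum_i|a_{i+1}-a_i|=\int_0^1m(s)\,ds.$$
Suppose that $M/N\le s\le1-M/N$. A block with $a_i>s$ then has at least $M$ ones, and a block with $a_i\le s$ has at least $M$ zeros. So $m(s)\le K$, by the choice of $M$. For all other $s$, we have $m(s)\le2K$. The integral is thus at most $K(1+2M/N)\le K(1+\delta)$.

**Case $K=0$.** Neither $0^M1^M$ nor $1^M0^M$ belongs to $L$. It follows that no word in $L$ has $2M$ copies of each letter: after its shortest prefix with $M$ copies of one letter, at least $M$ copies of the other would remain.

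Let $k<2M$ be the largest number of ones in a word of $L$ that has at least $2M$ zeros. Extending $01$ to length $4M$, and complementing if necessary, shows that $k\ge1$. Letters inserted into a word attaining $k$ must be zeros. By inserting and deleting zeros, we see that every word with exactly $k$ ones is in $L$.

Take disjoint $P,Q,Z\subseteq I_{2k+4M}$ of sizes $k,k,4M$, with uniform measures. Both $P$ and $Q$ are traces. If $\mu_Z(A)\ge1/2$, then (3) is trivial. Otherwise the trace of $A$ has at least $2M$ zeros, hence at most $k$ ones, and $\mu_P(A)+\mu_Q(A)\le1$. ∎

## C. Proof of Theorem 1, Proposition 1 and Proposition 2

We write $\langle\mu,\eta\rangle$ for the measure with marginal $\mu$ and constant conditional probability $\eta$, and $\mu[g]$ for $\int g\,d\mu$.

### C.1. Proof of Theorem 1

We work with unnormalized measures of mass at most $4$. Normalization divides estimation errors by at most $4$.

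**The conditional minimizer.** Put $E=\mathcal C^*(\eta)$. The function $\mathcal C(\eta,\cdot)$ attains its minimum on $[-\infty,+\infty]$, and every minimizer $b$ is negative by calibration. The affine function $\mathcal C(\cdot,b)$ dominates $\mathcal C^*$ and touches it at $\eta$, so it is the tangent there. Its value at $0$, namely $\Phi(-b)$, is therefore the same for all minimizers.

This value is positive, since otherwise concavity would make $\mathcal C^*$ linear on $[0,\eta]$. Hence $b$ is finite. It is also unique, by the strict monotonicity of $\Phi$.

Let $u(\alpha)=\Phi(\max\{-\alpha,0\})$. This function is continuous and non-decreasing. It satisfies $u(-\infty)=0$, $u=\Phi(0)$ on $[0,+\infty]$, and $u(\alpha)\le\Phi(-\alpha)$. Since $u(b)>0$, compactness gives
$$\Delta:=\min_{\alpha\in[-\infty,+\infty]}\big(\mathcal C(\eta,\alpha)+u(\alpha)\big)-E>0.$$
Evaluating at $\alpha=0$ shows that $E+\Delta\le2\Phi(0)$.

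**The constants.** We choose the following in order. Each depends only on $\Phi$ and $\eta$.

- $\omega=\Delta/(14\Phi(0))$ and $\Gamma=3\Phi(b)$.
- $\lambda>0$ such that $2\Phi(-(1+\lambda)b)\le\Delta/8$.
- $\zeta>0$ such that $\mathcal C(\eta,\alpha)\le E+\Delta/8$ whenever $|\alpha-b|\le\lambda\zeta$.
- $\xi=\inf_{|\alpha-b|>\zeta}\mathcal C(\eta,\alpha)-E>0$ and $\theta=\min\{1,\omega\xi/\Gamma\}$.
- $V=\Gamma/(\eta\omega)$ and $V'=\sup\{\Phi(b+\lambda(\alpha+b)):\Phi(\alpha)\le V\}$.
- $p=\min\{1,\Delta/(8V')\}$.

Here $V'$ is finite, because either $\Phi$ is bounded or the set $\{\Phi\le V\}$ is bounded below. Set
$$c=\tfrac14\min\{\theta\Phi(b),\ \theta\omega,\ p\omega,\ \Delta/8\}.$$
Now fix $\mathcal H$ and apply Lemma 1 with $\delta=\omega$. We show that one of two distributions has the required properties.

**The first distribution.** Let
$$\mathcal D_1=\langle\mu_Q,1-\eta\rangle+\theta\langle\mu_P,\eta\rangle+\theta\langle\mu_Z,0\rangle.$$
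The trace $Q$ is a Bayes classifier, and $\mathcal E_{0\text{-}1}(g)\ge\theta\mu_Z(g\ge0)$ for every $g\in\mathcal H$. So $\mathcal D_1$ proves the theorem unless some $g\in\mathcal H$ satisfies
$$\mathcal E_\Phi(g)\le\theta\Phi(b)\qquad\text{and}\qquad\mu_Z(g\ge0)\le\omega.$$
Suppose that such a $g$ exists. The constant $-b$ has risk at most $E+2\theta\Phi(b)$, so $g$ has risk at most $E+\theta\Gamma$. Thus
$$\mu_Q[\mathcal C(\eta,-g)-E]+\theta\eta\,\mu_P[\Phi(g)]\le\theta\Gamma.$$
Both integrands are non-negative. Markov's inequality gives $\mu_Q(|g+b|>\zeta)\le\omega$ and $\mu_P(\Phi(g)>V)\le\omega$.

Let $\nu_Q,\nu_P,\nu_Z$ be the restrictions of $\mu_Q,\mu_P,\mu_Z$ to $\{|g+b|\le\zeta\}$, $\{\Phi(g)\le V\}$ and $\{g<0\}$, respectively. Each has mass at least $1-\omega$.

**The second distribution.** Let
$$\mathcal D_2=\langle\nu_Q,\eta\rangle+p\langle\nu_P,1\rangle+2\langle\nu_Z,0\rangle.$$
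Now the trace $P$ is a Bayes classifier. For the hypothesis $b+\lambda(g+b)$, the three parts of the risk are at most $E+\Delta/8$, $\Delta/8$ and $\Delta/8$. Hence
$$\mathcal R^*_{\Phi,\mathcal H}\le E+3\Delta/8.\tag{4}$$

Let $h\in\mathcal H$ satisfy $\mathcal E_{0\text{-}1}(h)\le p\omega$. Then $\nu_P(h<0)\le\omega$, so $\mu_P(h<0)\le2\omega$. For $t\le0$, applying (3) to $\{h\ge t\}$ gives
$$\nu_Q(h\ge t)\le3\omega+2\mu_Z(h\ge t)\le5\omega+2\nu_Z(h\ge t).$$
Integrate against the Stieltjes measure $du(t)$, which has mass $\Phi(0)$ and is carried by $(-\infty,0]$. This yields
$$\nu_Q[u(h)]\le5\omega\Phi(0)+2\nu_Z[u(h)].$$
Consequently,
$$\begin{aligned}\mathcal R_\Phi(h)&\ge\nu_Q[\mathcal C(\eta,h)]+2\nu_Z[u(h)]\\&\ge(1-\omega)(E+\Delta)-5\omega\Phi(0)\\&\ge E+\Delta-7\omega\Phi(0)=E+\Delta/2.\end{aligned}$$
By (4), $\mathcal E_\Phi(h)\ge\Delta/8$. So $\mathcal D_2$ proves the theorem. ∎

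### C.2. Proof of Proposition 1

Apply Lemma 1 and let
$$\mathcal D=\tfrac14\langle\mu_P,1\rangle+2\langle\mu_Q,\tfrac12\rangle+2\langle\mu_Z,0\rangle.$$
Obtain $\mathcal D'$ by doubling the mass of all positive labels. The total masses are $17/4$ and $11/2$. The exponential risk of $h'=h+\frac12\ln2$ under $\mathcal D'$ is $\sqrt2$ times that of $h$ under $\mathcal D$. We can therefore choose $h$ so that both normalized surrogate estimation errors are below $t$.

Let $A=\{h\ge0\}\subseteq A'=\{h'\ge0\}$. Comparison with the trace $P$ under $\mathcal D$ gives $17f(t)\ge1-\mu_P(A)$. Comparison with the trace $Q$ under $\mathcal D'$, followed by (3), gives
$$11f(t)\ge2-2\mu_Q(A')-\mu_P(A')+4\mu_Z(A')\ge\mu_P(A')-2\delta.$$
Adding these, we get $28f(t)\ge1-2\delta$. Let $\delta\to0$. ∎

### C.3. Proof of Proposition 2

Put $\kappa=\mathcal C^*(1/2)$. Let $r(A)$ be the least zero-one error of a classifier that is constant on $A$ and on its complement, and let $r^*=\inf_{A\in\mathcal A}r(A)$. Minimizing on each cell gives $\mathcal R^*_{0\text{-}1,\mathcal H}=r^*$ and $\mathcal R^*_{\Phi,\mathcal H}=2\kappa r^*$.

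If $\operatorname{sign}\alpha$ is the minority label for $\eta$, then
$$\mathcal C(\eta,\alpha)\ge\mathcal C(\tfrac12,\alpha)\ge\kappa=\mathcal C^*(\eta)+\kappa|2\eta-1|.$$
For $h=a1_A+b$, summing over the two cells gives
$$\mathcal R_\Phi(h)\ge2\kappa r(A)+\kappa\big(\mathcal R_{0\text{-}1}(h)-r(A)\big)\ge2\kappa r^*+\kappa\,\mathcal E_{0\text{-}1}(h).\qquad∎$$

## D. Proof of Theorem 2

Here and in Appendix E, we define the logistic loss with natural logarithms. This does not change the minimizing sequences.

Let $T$ be a minimal non-shattered subset of the given set. Singletons and separated pairs are shattered, so $|T|\ge3$. Choose $S\subseteq T$ that is not a trace. After complementing if necessary, $|S|\ge2$ and $Z=T\setminus S\ne\emptyset$.

For $x\in S$, put $m_x(h)=\min_{S\setminus\{x\}}h$ and $\bar z(h)=\max_Zh$. Call the pair $(x,h)$ *feasible* if $m_x(h)>\bar z(h)$. Every $x\in S$ occurs in a feasible pair, since $T\setminus\{x\}$ is shattered. Every feasible pair satisfies
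$$h(x)\le\bar z(h),\tag{5}$$
since otherwise $S$ would be a trace. In particular, each $S\setminus\{x\}$ is a trace on $T$.

For $q\in S$ and $M>1$, define an unnormalized measure with:

- mass $M$ on $(z,-1)$, for each $z\in Z$;
- mass $1$ on $(x,+1)$, for each $x\in S\setminus\{q\}$;
- mass $1+\delta$ on $(q,+1)$ and mass $(1+\delta)(1-\eta)/\eta$ on $(q,-1)$.

The trace $S\setminus\{q\}$ is a Bayes classifier, with error $1+\delta$. Call $h$ *good* if $h\ge0$ on $S\setminus\{q\}$ and $h<0$ on $Z$. Any other hypothesis has error at least $2+\delta\ge(2-\delta)(1+\delta)$. It thus suffices to choose $q$ and $M$ so that some $g\in\mathcal H$ has surrogate risk strictly below the infimum over good hypotheses.

If $h$ is good, then $(q,h)$ is feasible and
$$\mathcal R_\Phi(h)\ge M\sum_{z\in Z}\Phi(-h(z))+(1+\delta)\Phi(h(q)).\tag{6}$$
Given a feasible pair $(x,g)$, shift $g$ so that $m_x(g)=0$, and *choose $q\in S\setminus\{x\}$ with $g(q)=0$*. With $c_0=(|S|+(1+\delta)/\eta)\Phi(0)$, we then have
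$$\mathcal R_\Phi(g)\le M\sum_{z\in Z}\Phi(-g(z))+\Phi(g(x))+c_0.\tag{7}$$

### D.1. Logistic Loss

Let $\kappa$ be the infimum of
$$\frac{m_x(h)-h(x)}{m_x(h)-\bar z(h)}$$
over all feasible pairs. By (5), $\kappa\ge1$. Fix a feasible pair $(x,g)$ whose ratio is at most $(1+\delta/2)\kappa$. Normalize it so that $m_x(g)=0$ and $\bar z(g)=-\ln M$. As $M\to\infty$, (7) gives
$$\mathcal R_\Phi(g)\le(1+\delta/2)\kappa\ln M+O(1).$$
For a good $h$, put $t=-\bar z(h)>0$. Since $m_q(h)\ge0$ and $\kappa\ge1$, we have $-h(q)\ge\kappa t$. By (6) and minimization over $t$,
$$\mathcal R_\Phi(h)\ge\tfrac M2e^{-t}+(1+\delta)\kappa t\ge(1+\delta)\kappa\ln M-O(1),$$
uniformly in $h$. A large $M$ completes this case.

### D.2. Exponential Loss

For a feasible pair, define the shift-invariant quantities
$$G_x(h)=m_x(h)-h(x),\qquad F_x(h)=\sum_{z\in Z}e^{h(z)-h(x)}.$$
For $t>0$, let $\varphi(t)$ be the infimum of $F_x(h)$ over feasible pairs with $G_x(h)\ge t$. This function is finite by scaling, non-decreasing, and at least $1$ by (5).

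Write $F=F_x(g)$, $G=G_x(g)$ and, for a good $h$, $t=-h(q)>0$. Then $G_q(h)\ge t$, and (7) and (6) give
$$\mathcal R_\Phi(g)\le MFe^{-G}+e^G+c_0,\qquad \mathcal R_\Phi(h)\ge M\varphi(t)e^{-t}+(1+\delta)e^t.\tag{8}$$

**Bounded $\varphi$.** Let $\varphi_\infty=\lim_{t\to\infty}\varphi(t)$. Fix $\epsilon>0$ with $1+\epsilon<\sqrt{(1+\delta)(1-\epsilon)}$. There are feasible pairs with $F\le(1+\epsilon)\varphi_\infty$ and $G$ arbitrarily large. Take $M=e^{2G}/\varphi_\infty$.

For large $G$, (8) gives $\mathcal R_\Phi(g)\le2(1+\epsilon)e^G$. If $t\ge G/2$, then $\varphi(t)\ge(1-\epsilon)\varphi_\infty$, and the arithmetic-geometric mean inequality gives
$$\mathcal R_\Phi(h)\ge2\sqrt{(1+\delta)(1-\epsilon)}\,e^G.$$
If $t<G/2$, then $\mathcal R_\Phi(h)\ge e^{3G/2}/\varphi_\infty$. For large $G$, both lower bounds exceed $2(1+\epsilon)e^G$.

**Unbounded $\varphi$.** Let $W_M(t)=M\varphi(t)e^{-t}+e^t$ and $U_M=\inf_{t>0}W_M(t)$. Scaling up a fixed feasible pair sends $F e^{-G}$ to $0$, so $U_M=o(M)$. Since $\varphi\ge1$, there are numbers $t_M\to\infty$ such that
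$$W_M(t)\le U_M+c_0+2\quad\Longrightarrow\quad t\ge t_M.$$
Take $M$ so large that $\delta e^{t_M}\ge c_0+2$ and $\varphi(t_M)>|Z|$. By (8), every good $h$ has risk at least $U_M+c_0+2$.

Choose $t$ with $W_M(t)<U_M+1$. Then choose a feasible pair $(x,g)$ with $G\ge t$ and $MFe^{-t}+e^t<U_M+1$. For $s=t/G\le1$, we have $G_x(sg)=t$. Convexity and $F\ge\varphi(t)>|Z|$ give
$$F_x(sg)\le sF+(1-s)|Z|\le F.$$
By (8), the shifted hypothesis $sg$ has risk below $U_M+c_0+1$. ∎

## E. Proof of Theorem 3

For $S\subseteq\mathbb N$, write $S_\pm=\mathcal D(S\times\{\pm1\})$ and $e(S)=\min\{S_+,S_-\}$.

**Passing to a limit.** It suffices to prove the bound along a further subsequence of any given subsequence. Describe $h_n$ by a base level $b_n$ and two distinct points $i_n,j_n$ with $h_n(i_n)\ge b_n\ge h_n(j_n)$. We may assume that the three levels converge in $[-\infty,+\infty]$ and have constant signs. We may also assume that each of $i_n,j_n$ is constant or tends to infinity.

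Then $h_n$ converges pointwise to an extended-valued function $h$ of the same form, with base level $b$. The signs converge pointwise to a labeling $\sigma$, which agrees with $\operatorname{sign}h$ wherever $h\ne0$. By dominated convergence, $\mathcal R_{0\text{-}1}(h_n)$ tends to the error of $\sigma$.

Fatou's lemma gives $\mathcal R_\Phi(h)\le\mathcal R^*_{\Phi,\mathcal H_1}$. Truncation shows that no extended-valued function of this form has a smaller risk than $\mathcal R^*_{\Phi,\mathcal H_1}$. So $h$ is a minimizer among such functions.

Let $Q=\{h>b\}$, $J=\{h<b\}$ and $B=\{h=b\}$. Each finite level can be perturbed separately. By convexity, it therefore minimizes the surrogate risk of its cell. A cell at an infinite level carries no mass of the opposite label. Hence $\sigma$ predicts a majority label on each cell at a non-zero level, and a cell at level $0$ is balanced.

The labeling $\sigma$ can be non-constant on a cell only if that cell is $B$, $b=0$, and one of $i_n,j_n$ stays at a point of $B$. By symmetry, suppose that $i_n$ does, so that $Q=\emptyset$. No point of $B$ then has a strict positive majority, since raising its score would lower the risk. As $B$ is balanced, every point of $B$ is balanced. In all cases,
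$$\lim_n\mathcal R_{0\text{-}1}(h_n)=e(Q)+e(J)+e(B).\tag{9}$$

**Reduction to an exchange.** Take any classifier from $\mathcal H_1$, with error $r$. We show that (9) is at most $2r$. After exchanging the labels and negating $h$ if necessary, the classifier is positive exactly on a set $P$ with $|P|\le1$.

If $P\cap B=\emptyset$ or $e(B)=0$, then (9) is at most $r$. Otherwise $P\subseteq B$, the level $b$ is finite, and
$$r=P_-+(B\setminus P)_++Q_++J_+.$$
Put $\tau=\min\{1,B_-/B_+\}$. Then $e(B)=\tau B_+\le\tau P_++(B\setminus P)_+$. It suffices to prove
$$\tau P_+-2P_-\le2Q_+-e(Q).\tag{10}$$

Let $L=\Phi(b)$, $l=\Phi(-b)$ and $K=L-\frac12\min\{L,l\}>0$. Raising a set $S$ from level $b$ to level $a$ decreases the risk by
$$G_S(a)=S_+\big(L-\Phi(a)\big)-S_-\big(\Phi(-a)-l\big).$$
Let $\alpha$ be the level of $Q$, with $\alpha=b$ if $Q$ is empty. We may reset $Q$ to $b$ and raise $P$ instead. By minimality,
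$$G_P(a)\le G_Q(\alpha)\qquad\text{for all }a\ge b.\tag{11}$$

**The gain on $Q$.** Since $\Phi(-\alpha)\ge l$ and $Q_-\ge e(Q)$,
$$G_Q(\alpha)\le\big(Q_+-e(Q)\big)L+e(Q)\big(L+l-\Phi(\alpha)-\Phi(-\alpha)\big).$$
If $b\ge0$, the last bracket is non-positive by convexity. If $b<0$, it is at most $L+l-2\Phi(0)\le L-l\le K$. Using $L\le2K$, we obtain
$$G_Q(\alpha)\le K\big(2Q_+-e(Q)\big).\tag{12}$$

**The gain on $P$.** Put $v=L-\tau K\in(0,L)$ and $w=l+2K$. Choose $a>b$ with $\Phi(a)=v$. We claim that $\Phi(-a)\le w$. For the exponential loss, this means $vw\ge1$. For the logistic loss, it means $e^{-v}+e^{-w}\le1$.

Suppose first that $b\le0$. Then $\tau=1$, $v=l/2$ and $w=2L$. For the exponential loss, $vw=1$. For the logistic loss, put $s=e^{-L}\le1/2$. Then
$$e^{-v}+e^{-w}=\sqrt{1-s}+s^2\le1-s/2+s^2\le1.$$

Suppose next that $b>0$. Then $v=(1-\tau/2)L$ and $w=L+l$. For the exponential loss, the optimality of $b$ gives $L=1/l=\sqrt\tau$, so $vw=(1-\tau/2)(1+\tau)\ge1$. For the logistic loss, it gives $e^{-b}=\tau$. Bernoulli's inequality then yields
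$$e^{-v}+e^{-w}=\frac{(1+\tau)^{\tau/2}+\frac{\tau}{1+\tau}}{1+\tau}\le\frac{1+\frac{\tau^2}2+\frac{\tau}{1+\tau}}{1+\tau}\le1.$$

This proves the claim, so $G_P(a)\ge K(\tau P_+-2P_-)$. Together with (11) and (12), this gives (10). ∎

## F. Proof of Theorem 4

**Lower bound.** Identify $[0,1]$ with its image under $\pi$. Let $K\ge1$ be the largest number of sign changes of a hypothesis on this path, and fix $\epsilon>0$.

After a small shift and a rescaling, some $g\in\mathcal H$ has alternating signs at points $x_0<\dots<x_K$, with $|g(x_i)|>\epsilon$ and $\Phi(|g(x_i)|)\le\epsilon$. By continuity, there are points $x_{i-1}<s_i<s_i'<x_i$ with
$$g(s_i)=\epsilon\operatorname{sign}g(x_{i-1}),\qquad g(s_i')=\epsilon\operatorname{sign}g(x_i).$$
Label these $3K+1$ points alternately, in agreement with $g$ at the $x_i$. Then $g$ is wrong at every $s_i$ and $s_i'$.

Fix $r\in(0,1/3]$ and call each pair of consecutive points a *link*. Give each of the $K$ links $(s_i,s_i')$ weight $(1-2r)/K$. Give each of the other $2K$ links weight $r/K$, which is no larger. Split the weight of each link equally between its ends. This defines a probability distribution in which the $x_i$ have total mass $r$.

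The zero-one errors of $g$ and $-g$ are $1-r$ and $r$. Therefore
$$\mathcal E_{0\text{-}1}(g)\ge1-2r,\qquad\mathcal R_\Phi(g)\le(1-r)\Phi(-\epsilon)+r\epsilon.$$

We now bound the best surrogate risk from below. Define $v(\alpha)=1-\Phi(\alpha)/2$ for $\alpha\ge0$ and $v(\alpha)=\Phi(-\alpha)/2$ for $\alpha\le0$. This function is continuous and non-decreasing, with values in $[0,1]$. The assumption on $\Phi$ gives
$$\Phi(\alpha)\ge2(1-v(\alpha)),\qquad\Phi(-\alpha)\ge2v(\alpha).$$
Hence the average loss of any $h\in\mathcal H$ on a link $(x,x')$ is at least $1-|v(h(x))-v(h(x'))|$.

For $0<z<1$, the set $\{v(h)\ge z\}$ has the form $\{h\ge a\}$, so its indicator changes at most $K$ times along the path. Integrating over $z$ gives
$$\sum_{\text{links}}|v(h(x))-v(h(x'))|\le K.$$
Thus $\mathcal R_\Phi(h)\ge1-(1-2r)=2r$ for all $h\in\mathcal H$, and $\mathcal E_\Phi(g)\le1-3r+o(1)$ as $\epsilon\to0$.

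For $t\in(0,1]$, every $r\in(\frac{1-t}3,\frac13]$ therefore gives $f(t)\ge1-2r$. Letting $r\downarrow(1-t)/3$ proves the lower bound.

**Upper bound.** Write $R^*=\mathcal R^*_{0\text{-}1,\mathcal H}$. In both stated cases, $\mathcal R^*_{\Phi,\mathcal H}\le2R^*$ by bounded convergence. For the sigmoid loss, use the hypotheses $n^2h+n$. For the hinge loss, every classifier has the form $\{w\cdot x+b\ge0\}$, and we use $\tanh(n^2(w\cdot x+b)+n)$.

Let $t=\mathcal E_\Phi(h)$. The surrogate dominates the zero-one loss, so
$$\mathcal E_{0\text{-}1}(h)\le R^*+t.$$
As $\epsilon\downarrow0$, the error of $-h-\epsilon$ tends to $1-\mathcal R_{0\text{-}1}(h)$, so
$$\mathcal E_{0\text{-}1}(h)\le1-2R^*.$$
Adding twice the first inequality to the second gives $3\,\mathcal E_{0\text{-}1}(h)\le1+2t$. ∎
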